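# Instability of Directly Observed Filters on the Line: A Frozen-Delay Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear filter is stable if it forgets the initial state of the hidden signal. Rebeschini and van Handel conjectured that a stable nearest-neighbour Markov chain on $\{-1,1\}^{\mathbb Z}$ has a stable filter whenever each spin is observed through independent sign flips. We give a counterexample at every noise level close enough to $1/2$. A second example, with finitely many spins per site, exists at every noise level and converges to a unique invariant law from every initial state. Both examples transport information from infinity without revealing it to the observer. The analysis compares the chain with one whose random delays are frozen on long windows, resembling a comparison in the convergence theory of discrete diffusion models.

## 1 Introduction

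The nonlinear filter is the conditional law of a hidden Markov signal given its noisy observations. When the observations are nondegenerate and finite dimensional, the filter inherits the ergodicity of the signal in great generality (van Handel, 2009; Tong & van Handel, 2014). Spatial models produce infinitely many observations at each step, and this theory no longer applies.

Rebeschini & van Handel (2015) showed that inheritance can fail on $\mathbb Z$. Their observer sees only products of neighbouring spins, so a global sign is invisible. They conjectured that such symmetries are the only obstruction. Their Conjecture 4.1 makes this precise for directly observed spins. To our knowledge it has remained open.

Our main argument resembles, and our Proposition 2 draws on, the analysis of discrete diffusion models by Zhang, Chen & Gu (2025). They replace a time-inhomogeneous chain by homogeneous chains with frozen parameters and compare the path measures. We need to run a periodic circuit inside a homogeneous chain that forgets the circuit's phase. Random delays make it forget, and we analyse the chain by freezing those delays. The paper makes two contributions.

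1. We construct a stationary, stable, binary nearest-neighbour chain on $\mathbb Z$ whose directly observed filter is unstable.
2. We show that neither accurate observations nor convergence from all initial states restores filter stability, if sites may carry several spins.

**Notation.** Except in Proposition 2 and its proof, we identify spins with elements of $\mathbb F_2$. We write $Y_{1:k}=(Y_1,\dots,Y_k)$. A *coin* is an independent uniform random variable. The relation $f\lesssim g$ hides a constant depending only on the noise level.

## 2 Related Work

**Table 1.** Filter stability on the line.

| Signal | Observations | Conclusion | Reference |
|---|---|---|---|
| i.i.d. spins | noisy products of spins | unstable at low noise | Rebeschini & van Handel, Theorem 3.1 |
| translation invariant | direct | a modified filter is stable | ibid., Theorem 4.5 |
| translation invariant, continuous time | direct | stable | ibid., Section 4.3 |
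| stable, one spin per site | direct, high noise | can be unstable | Theorem 1 |
| uniquely ergodic, several spins per site | direct, any noise | can be unstable | Theorem 2 |

**Conditional Ergodicity.** The first ergodic signal with a nonergodic filter is due to Blackwell (1957). There, public randomness makes the signal forget its initial state, while an observer who knows that state can undo the randomness. Our pads work in the same way. Our Proposition 2 is related to the boundary information argument of El Alaoui & Montanari (2019) and the fluctuation argument of Aizenman & Wehr (1990).

**Hierarchical Circuits.** We use coset coding (Ozarow & Wyner, 1984), private circuits (Ishai et al., 2003), and the reduction of noisy leakage to random probing (Duc et al., 2014). The level reduction follows Aliferis et al. (2006). Concatenation at constant rate is due to Yamasaki & Koashi (2024), and Gidney & Bergamaschi (2025) implemented it on a line for quantum computation. Theirs is the closest construction to our Lemma 1. Hierarchical one-dimensional automata go back to Cirel'son (1978) and Gács (2001). The new tasks here are to make the circuit forget its own clock and to run it with one bit per site.

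## 3 Backgrounds on Filtering in Infinite Dimension

Let $E$ be finite. A *local chain* on $E^{\mathbb Z}$ has a time-homogeneous kernel
$$P(x,dz)=\prod_{u\in\mathbb Z}P^u(x^{u-1},x^u,x^{u+1};dz^u).$$
The rule $P^u$ may depend on the site $u$. Let $(X_k)_{k\in\mathbb Z}$ be stationary with marginal law $\mu$. The signal is *stable* if, for every measurable $A$,
$$\mathbb E\,\big|\mathbb P(X_k\in A\mid X_0)-\mu(A)\big|\to0 .$$
Given observations $Y$, the *filter is stable* if, for every measurable $A$,
$$\mathsf G_k(A):=\mathbb E\,\big|\mathbb P(X_k\in A\mid X_0,Y_{1:k})-\mathbb P(X_k\in A\mid Y_{1:k})\big|\to0 .$$

## 4 Problem Setting

**Observation Channel.** The observation $Y_k$ is $X_k$ with each spin flipped independently with probability $p\in(0,1/2)$. Put $\theta=1-2p$. This is the binary forward kernel of Zhang et al. (2025, Proposition 1) at time $\log(1/\theta)$. Equivalently, each spin *leaks* with probability $\theta$ and is otherwise replaced by a coin.

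**Conjecture** (Rebeschini & van Handel, 2015, Conjecture 4.1). *If a stationary local chain on $\{-1,1\}^{\mathbb Z}$ is stable, then its filter for these observations is stable.*

**Two Observers.** Let $e_0(k)$ be the least error probability in guessing $\mathbf 1_A(X_k)$ from $Y_{1:k}$. Let $e_1(k)$ be the least error probability when $X_0$ is also known.

**Proposition 1.** *For all $k\le k'$, we have $\mathsf G_k(A)\ge e_0(k')-e_1(k')$.*

## 5 Main Results

**Theorem 1.** *There is $p_0<1/2$ such that, for each $p\in[p_0,1/2)$, there are a stable stationary local chain on $\{-1,1\}^{\mathbb Z}$ and a cylinder set $A$ with*
$$\mathsf G_k(A)\ge 1/5\qquad\text{for all }k\ge1.$$

Appendix A.2 contains the proof. Rebeschini and van Handel specify their stationary law through a standing assumption that the invariant law is unique. The law in Theorem 1 is stable, but the kernel also fixes a constant configuration. The next theorem shows that uniqueness does not prevent instability.

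**Theorem 2.** *For each $p\in(0,1/2)$ there are $m<\infty$ and a local chain with $E=\{-1,1\}^m$ having the following properties.*

1. *The invariant law $\mu$ is unique, and $\sup_x|P^k(x,A')-\mu(A')|\to0$ for every cylinder set $A'$. In particular, the signal is stable.*
2. *Some cylinder set $A$ has $\mathsf G_k(A)\ge1/5$ for all $k\ge1$.*

Our examples concentrate their instability near the origin. A supplementary bound, proved by freezing a discrete score, shows that instability must be spatially sparse.

**Proposition 2.** *For any stationary local chain on $\{-1,1\}^{\mathbb Z}$, let*
$$\Delta_u=\lim_{k\to\infty}\mathbb E\big(\mathbb E[X_k^u\mid X_0,Y_{1:k}]-\mathbb E[X_k^u\mid Y_{1:k}]\big)^2 .$$
*Then $\sum_{u\in Q}\Delta_u\lesssim|Q|^{3/4}$ for every interval $Q$.*

**Comparison with Rebeschini & van Handel (2015).** In their example, a configuration and its negative have the same observation law. In ours, distinct configurations always have distinct observation laws. The information is hidden by the dynamics.

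## 6 Overview of Key Proof Techniques

**Private Transport.** A row of data moves from $+\infty$ to the origin through a linear circuit. Far from the origin it is protected by many levels of random masks, which are removed one at a time. At least $6/7$ of the output positions do not depend on the masks. Each such output can usually be flipped without changing any leaked wire.

**Frozen Delays.** Sparse *stations* add a random pad to the data and delay the row by a slowly varying random bit. The pads make the signal forget the data, and the delays make it forget the phase. Let $\mathcal E$ be the event that every delay is frozen on a prescribed window. We arrange that the two path measures satisfy
$$D_{\mathrm{KL}}\big(\mathbb P(\cdot\mid\mathcal E)\,\Vert\,\mathbb P\big)=-\log\mathbb P(\mathcal E)<0.011.$$
Under the frozen measure, the relevant part of the chain runs the periodic circuit exactly. Pads and delays are repeated so often that they are public. An observer who knows $X_0$ can therefore still compute the output.

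**One Bit per Site.** Nilpotent segments of the linear automaton known as rule 90 let a site consult its own past at lags $2,4,\dots,2^s$. A few such modules compute arbitrary local functions on a train of pulses, and can also delay the train.

## 7 Conclusion and Future Work

Direct observation does not force a filter to inherit the stability of its signal, even for binary nearest-neighbour dynamics on the line. We have not combined one spin per site with uniqueness of the invariant law in a single example. Our chains also have deterministic transitions, and it remains to decide whether an example exists with transition probabilities bounded away from zero.

## A Main Proofs

### A.1 Proof of Proposition 1

Shift time so that the target is $\mathbf 1_A(X_0)$. The first observer knows $Y_{-k+1:0}$, which increases with $k$. By the Markov property, the second may equivalently be given $(X_{\le-k},Y_{\le0})$, which decreases with $k$. Thus $e_0-e_1$ is nonincreasing. Since $z\mapsto\min(z,1-z)$ is 1-Lipschitz, $\mathsf G_k(A)\ge e_0(k)-e_1(k)$. $\square$

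### A.2 Proof of Theorem 1

We need three lemmas, which are proved in Appendix B.

A *circuit* acts on cells indexed by $\mathbb Z$, each holding an element of a vector space over $\mathbb F_2$. A step partitions the cells into singletons and adjacent pairs and applies a *gate* to each part. A singleton is kept or overwritten by a coin. A pair is swapped, or one member is added to the other. The *wires* of a gate are its inputs and outputs.

A *run* is a choice of input row and coin values, together with the resulting wire values. Runs form a vector space. A random set of gates is *$\epsilon$-sparse* if it contains any given $m$ gates with probability at most $\epsilon^m$.

For $i\ge0$ put
$$n_i=2^{i+10},\qquad r_i=6(i+10),\qquad \kappa_i=n_i-r_i-1,\qquad \ell_i=n_0\cdots n_{i-1}.$$
Call $x$ *$I$-protected* if $(\lfloor x/\ell_i\rfloor\bmod n_i)<\kappa_i$ for all $i\le I$. The fraction of residues modulo $\ell_{I+1}$ that are not protected is at most $\sum_i(r_i+1)/n_i<1/7$.

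**Lemma 1 (Private transport).** *There are $\epsilon_0>0$ and circuits on bits, called stages $0,1,2,\dots$, where stage $i$ has period $\ell_{i+1}$ and at least $2\ell_{i+1}$ steps, with the following property. Apply stages $I,I-1,\dots,0$ in order, and let $x$ be $I$-protected.*

*(a) The output at $x$ does not depend on the coins.*

*(b) Let an $\epsilon_0$-sparse set of gates be declared bad. With probability at least $0.99$, some run has output $\mathbf 1_{\{x\}}$ and vanishes on the wires of all bad gates. During stage $i$, this run is supported in an interval of length $\ell_{i+1}$ containing $x$.*

A *layer* computes a row over a finite alphabet from another by a rule
$$Z'(x)=F\big(Z(x-1),Z(x),Z(x+1),\omega(x)\big),$$
where each $\omega(x)$ is a pair of binary coins.

**Lemma 2 (Control).** *There are control rows $c^{(i)}$ of period $\ell_{i+1}$, over one finite alphabet, such that each step of stage $i$ is performed by a layer acting on a data track and a control track. The control evolves deterministically from $c^{(i+1)}$ to $c^{(i)}$, regardless of the data.*

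*For $i'\ge i$, the offset of a translate of $c^{(i')}$ can be read modulo $\ell_{i+1}$ from any $2\ell_i$ consecutive symbols, by a rule independent of $i'$.*

Give the value of site $u$ at time $k$ the *index* $t=k+u$. The history of a site, so indexed, is its *stream*. A *device* is an interval of binary nearest-neighbour sites whose leftmost site ignores its left neighbour. Its input is the stream immediately to its right, and its output is its leftmost stream.

**Lemma 3 (One bit per site).** *Fix an alphabet of bit strings. There are integers $T,H,C$ and $\lambda\ge3$, and an encoding of rows as streams in which $Z(x)$ occupies the frame $\phi+Tx+[0,T)$, with these properties.*

*(a) Each bit of $Z(x)$ appears at a fixed place in its frame. Any $3T$ consecutive symbols determine the frame boundaries.*

*(b) Each layer is performed by a device of $H$ sites, which changes $\phi$ to $\phi+\lambda T$.*

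*(c) Each layer is also performed by a device of $H$ sites that changes $\phi$ to $\phi+\lambda T+\sigma$, provided a designated bit of $Z(x)$ equals $\sigma$ for all $x$.*

*(d) Suppose the input agrees with such an encoding on $[t-C,t+C]$. Then all sites of the device have their intended values at index $t$. These depend only on the input and coins in that interval.*

*Proof of Theorem 1.*

**Step 1: the chain.** We define rows $Z^v$, $v\ge0$, with $Z^v$ computed from $Z^{v+1}$ by a layer. Each row has a data track, a control track and a fixed number of auxiliary tracks. As $v$ decreases, the layers perform stages $\dots,2,1,0$.

After stage $i_j$, where $1\le i_1<i_2<\cdots$, we insert an extra layer called *station $j$*. Let $v_j$ be its output row. Between a row $w_j>v_j$ and the station, the auxiliary tracks do the following.

1. Place i.i.d. marks of density $\eta_j$, a power of $1/2$, by multiplying coins. Attach a coin to each mark.
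2. For $W_j$ layers, let each empty cell copy its left neighbour. This produces $\sigma_j(x)$, the coin of the last mark in $[x-W_j,x]$, taken to be $0$ if there is none.
3. Draw a row $\pi_j$ of coins, the *pad*.
4. Carry $\sigma_j$ and $\pi_j$ unchanged for $M_j$ layers.

The station adds $\pi_j$ to the data and clears the auxiliary tracks. We realize it by Lemma 3(c), with designated bit $\sigma_j$. All other layers are realized by Lemma 3(b). Row $v$ is then the stream of site $Hv$. Sites $-1,\dots,-3T$ copy their right neighbours, and the remaining negative sites are constant.

Put $B=10(C+H+\lambda T)$, $R_j=Bv_j$ and $\delta_j=2^{-j}/100$. Choose $i_1$ so that $v_1\ge B$. Given $i_j$, make the following choices in order.

- Choose $\eta_j$ small and then $W_j$ large, so that any given $4R_j$ consecutive positions all use the same mark with probability at least $1-\delta_j$.
- Choose $M_j$ with $(4v_j+2)e^{-M_j\theta^2/2}\le\delta_j$. This fixes $w_j$.
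- Choose $i_{j+1}$ so that $v_{j+1}\ge w_j^3$.

The alphabet and the constants $T,H,C,\lambda$ do not depend on $p$.

**Step 2: the stationary law and the frozen event.** Fix a time $k$. Call row $v_j$ *regular* if, on $|t-k|\le R_j$, its stream encodes a row with control $c^{(i_j)}$ and blank auxiliary tracks. Its offset $\phi_j$ is then defined modulo $T\ell_{i_j+1}$.

Suppose row $v_{j+1}$ is regular. By Lemma 3(d), all layers before station $j$ work as intended on $|t-k|\le R_{j+1}/2$. Let $\mathcal E_j$ be the event that row $v_{j+1}$ is regular and that all frames entering station $j$ on $|t-k|\le R_j+C$ use the same mark. The marks involved have $|t-k|\le2Bw_j$.

On $\mathcal E_j$, write $\sigma_j$ for the common delay. Then row $v_j$ is regular and
$$\phi_j\equiv\phi_{j+1}+\lambda T(v_{j+1}-v_j)+\sigma_j \pmod{T\ell_{i_j+1}}.\tag{1}$$
Given a regular row $v_{j+1}$, the event $\mathcal E_j$ fails with probability at most $\delta_j$.

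For each $J$, feed the sites left of $Hv_J$ with a periodic regular stream of uniform phase. Take a stationary version of the resulting finite chain. A weak limit point as $J\to\infty$ is a stationary law for our kernel, and we use this law.

Regularity is a cylinder event, so row $v_j$ is irregular with probability at most $\sum_{j'\ge j}\delta_{j'}$. This tends to zero, and a union bound gives
$$\mathbb P\Big(\bigcup_{j'\ge j}\mathcal E_{j'}^c\Big)\le\sum_{j'\ge j}\delta_{j'}.\tag{2}$$
In particular, $\mathcal E=\bigcap_j\mathcal E_j$ has probability at least $0.99$.

Off $\mathcal E_j$, define $\sigma_j$ to be an extra coin. No device is affected by devices to its left. Hence $\sigma_1,\dots,\sigma_{J-1}$ are i.i.d. fair bits, independent of row $v_J$. A long sum of these bits is asymptotically uniform modulo any fixed integer.

**Step 3: the signal is stable.** Fix a cylinder set $A'$ and take $j$ large. We first show that, outside an event of probability $o_j(1)$, the value $\mathbf 1_{A'}(X_k)$ is a function of row $v_j$ on its window and of the lower coins in that window.

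Suppose row $v_j$ is regular. Choose times $k'\in[k-R_j/4,k]$ spaced $5Bw_{j-1}$ apart. Their number tends to infinity with $j$. At each $k'$, all lower stations are frozen around $k'$ with probability at least $0.99$. These trials use disjoint coins, so one succeeds with probability $1-o_j(1)$. Lemma 3(d) then determines all sites left of $Hw_{j-1}$ at time $k'$, regardless of the earlier past. Running them until time $k$ proves the claim.

Now take $J\gg j$. Take $k$ so large that all coins below row $v_J$ with $|t-k|\le R_J$ are drawn after time $0$. Condition on $X_0$ and row $v_J$.

On $\mathcal E_j\cap\dots\cap\mathcal E_{J-1}$, the pad makes the data of row $v_j$ i.i.d. uniform on its window. By (1), its offset is a known number plus $\sigma_j+\dots+\sigma_{J-1}$. By (2), the conditional law of this window is therefore close to the law with uniform data and uniform offset. The expected total variation error is $o_j(1)$ plus a term that vanishes as $J\to\infty$.

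The limiting law does not depend on $X_0$, so $\mathbb P(X_k\in A'\mid X_0)\to\mu(A')$ in $L^1$. Approximation by cylinder sets and stationarity extend this to all measurable sets.

**Step 4: the target.** Let $A$ be the event that sites $-1,\dots,-3T$ show an encoded stream whose last complete frame has data bit $1$. Take $J$ large, $k=w_J^2$ and $I=i_{J+1}-1$.

On $\mathcal E$, number the frames using an integer representative of $\phi_{J+1}$. Let $\bar x$ be the number of the target frame and $\zeta=\mathbf 1_A(X_k)$ its data bit. For every $J'>J$, equation (1) expresses the offset of row $0$, modulo $T\ell_{I+1}$, as a constant plus $\phi_{J'}+\sum_{j<J'}\sigma_j$. Letting $J'\to\infty$ shows that
$$\mathcal G=\mathcal E\cap\{\bar x\text{ is $I$-protected}\}\quad\text{satisfies}\quad\mathbb P(\mathcal G)\ge0.99-\tfrac17 .$$
On $\mathcal G$, Lemma 1(a) and linearity show that $\zeta$ is a function of row $v_{J+1}$, the delays and the pads. It does not depend on the gate coins of stages $I,\dots,0$.

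**Step 5: the informed observer.** Starting from $X_0$, simulate the chain with all coins zero and record row $w_J$ on $|t-k|\le2Bw_J$. The only coins at positive times that affect this record lie at sites left of $2k<Hv_{J+1}$. By Lemma 3(d), replacing them amounts to changing gate coins. So on $\mathcal G$ the record has the true frames and control, and its data come from a run with the true input row $v_{J+1}$.

For $j=J,J-1,\dots,1$, estimate $\sigma_j$ and the $4v_j+1$ pad bits around the target by majority vote over their $M_j$ copies. The frame positions are known from the record and the delays already estimated. Since $\lambda\ge3$ and $k\gg Bw_J$, all these copies occur at times in $[1,k]$. By Hoeffding's inequality, the probability that some vote at the true positions fails is at most $\sum_j\delta_j=0.01$.

Evaluate the remaining stages with zero gate coins and the estimated pads and delays. By Step 4 this gives $\zeta$ on $\mathcal G$ when all votes are correct. Therefore
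$$e_1(k)\le0.01+\tfrac17+0.01<0.17 .$$

**Step 6: the uninformed observer.** Define leaks at all times, independently of the signal. By Lemma 3(d), each wire or gate coin affects a bounded set of space-time spins in the adjacent devices. For an output wire, include its copies at the negative sites.

Declare a gate bad if any spin in the sets belonging to its wires or its coin leaks. There is a constant $C'$ such that each gate has at most $C'$ spins and each spin belongs to at most $C'$ gates. Conditionally on the frames, the bad gates are thus $C'\theta^{1/C'}$-sparse. Choose $p_0$ so that this number is at most $\epsilon_0$.

With probability at least $\mathbb P(\mathcal G)-0.01$, the event $\mathcal G$ holds and Lemma 1(b) supplies a run with output $\mathbf 1_{\{\bar x\}}$. Choose one by a fixed rule. Add its input row to the pad $\pi_{J+1}$, and add its coin values to the gate coins.

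The support bound keeps this change inside the windows where the devices work as intended. Frames, marks and delays are unchanged. The operation is therefore a measure-preserving involution that flips finitely many independent coins.

It flips $\zeta$ and changes no leaked spin from row $v_{J+1}$ downward. Above that row, it changes only spins with index at most $k-Tv_{J+1}<0$, which are not observed. Hence $Y_{1:k}$ is unchanged, and
$$e_0(k)\ge\tfrac12\big(0.98-\tfrac17\big)>0.41 .$$
These bounds hold for arbitrarily large $k$, so Proposition 1 finishes the proof. $\square$

### A.3 Proof of Theorem 2

**The chain.** Store the rows directly. With $x=k+2v$, site $v\ge0$ at time $k$ holds
$$\big(Z^v(x),\,Z^v(x-1),\,Z^v(x-2),\,\omega^v(x+1)\big).$$
The coins are fresh, and the other entries are functions of sites $v$ and $v+1$ at time $k-1$. Negative sites are constant. Windows now refer to $|x-k|$, with $T=1$.

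Station $j$ adds the pad and then reads the data from position $x-\sigma_j(x)$. It also overwrites the control by
$$\hat c_j(x)=c^{(i_j)}\big(x-\phi(x)-\sigma_j(x)\big).$$
Here $\phi(x)$ is the offset read, by Lemma 2, from the control of row $w_j$ at the mark used by $x$. We take $w_j$ to be a stage boundary. If the reading fails, $\phi(x)$ is the position of the mark. If there is no mark, $\hat c_j(x)$ is a fixed symbol.

The symbol $\hat c_j(x)$ is a translation-equivariant function of a finite window. Any such function can be computed with a fixed number of tracks. To do so, take each window pattern in turn, slide a copy of the input past every cell, record whether it matches, and slide it back. The number of layers needed does not depend on $i_{j+1}$, so the choices in Step 1 remain possible.

**Convergence.** If the marks of station $j$ are frozen on its window, row $v_j$ is now regular *whatever its input*. If row $v_{j+1}$ is also regular, then $\phi_j\equiv\phi_{j+1}+\sigma_j$.

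Fix a cylinder set. For large $j$, its indicator at time $k$ depends only on row $v_j$ on its window and on lower coins, because each layer has radius one. Take $J\gg j$ and then $k$ large. From every initial state, stations $j,\dots,J$ are frozen with probability at least $1-\sum_{j'\ge j}\delta_{j'}$.

As in Step 3, the window then has nearly uniform offset and uniform data. The error is uniform in the initial state. An invariant law exists by compactness, so part 1 follows for this chain.

**Arbitrary noise.** Represent each bit by $q$ shares whose sum is that bit. For a coin, all shares are fresh. For any other bit $z$, use the shares
$$\rho_1,\ \dots,\ \rho_{q-1},\ z+\rho_1+\dots+\rho_{q-1},$$
where the $\rho_s$ are additional coins stored at the same site one step earlier. Given the represented state, its sharing is uniform from time $2$ onward. Part 1 is therefore preserved.

If neither copy of some $\rho_s$ leaks, flipping $z$ and $\rho_s$ together changes no leaked spin. A coin can likewise be flipped through any share that does not leak. Call a bit exposed if it has no such option. Exposures are independent and have probability at most $(1-4p^2)^{q-1}$.

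For large $q$, the gates involving an exposed bit are $\epsilon_0$-sparse. The informed observer sees each represented bit with correlation $\theta^q$, so we choose $M_j$ with $\theta^q$ in place of $\theta$.

Let $A$ be the event that the current data bit at site $0$ is $1$. The votes in Step 5 occur at times $x-2v\in[1,k]$. The changed pad in Step 6 occurs at times at most $k-v_{J+1}+2<0$. Steps 4–6 thus give the same bounds. $\square$

### A.4 Proof of Proposition 2

The quantity defining $\Delta_u$ is a difference of mean square errors. It is nonincreasing in $k$, as in Appendix A.1.

Let $L=|Q|$. Let $B_k$ consist of $X_0^Q$ and the histories on $[0,k]$ of the four sites outside $Q$ within distance two of it. Given $B_k$, the process in $Q$ up to time $k$ is independent of the rest of $X_0$ and of the outside observations. Therefore
$$\Delta_u\le\mathbb E\big(\mathbb E[X_k^u\mid B_k,Y^Q_{1:k}]-\mathbb E[X_k^u\mid Y^Q_{1:k}]\big)^2.\tag{3}$$
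The variable $B_L$ has at most $9L$ bits. By the chain rule, some $k\le L$ has $I(B_k;Y_k^Q\mid Y^Q_{1:k-1})\le9\log2$.

Flip each spin of $Y_k^Q$ at rate $1/2$ for a further time $t\le1$. Let $q_t$ be the law of the result given $Y^Q_{1:k-1}$, and $q_t'$ its law given also $B_k$. Let $s_{t,u}(y)=q_t(y^{\oplus u})/q_t(y)$ be the discrete score, where $y^{\oplus u}$ has spin $u$ flipped. Define $s'_{t,u}$ likewise. The forward equation gives the score-entropy identity
$$-\frac{d}{dt}D_{\mathrm{KL}}(q_t'\Vert q_t)=\frac12\,\mathbb E_{q_t'}\sum_{u\in Q}\Big(s'_{t,u}\log\frac{s'_{t,u}}{s_{t,u}}-s'_{t,u}+s_{t,u}\Big).\tag{4}$$

Estimate each $X_k^u$ from these data, omitting entry $u$ of the last row. Let $a(t)$ and $b(t)$ be the summed minimum mean square errors with and without $B_k$. If $m$ is the corresponding conditional mean, the score equals
$$\frac{1-\theta e^{-t}y^um}{1+\theta e^{-t}y^um}.$$
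This is bounded above and below, and is bi-Lipschitz in $m$. Hence (4) gives $\int_0^h(b-a)\,dt\lesssim1$ for $h\le1$.

Extra noise cannot help, so $b(t)\ge b(0)$. To bound $a(t)$, freeze the estimators at $t=0$. Given the signal, the last rows at times $0$ and $t$ have relative entropy $\lesssim Lt^2$. Pinsker's inequality gives $a(t)-a(0)\lesssim L^{3/2}t$. Thus
$$b(0)-a(0)\lesssim h^{-1}+L^{3/2}h .$$
Take $h=L^{-3/4}$. Restoring the omitted observation is a Lipschitz Bayes update, so (3) gives the claim. $\square$

## B Omitted Proofs in Appendix A

### B.1 Proof of Lemma 1

**The code.** Put $V_0=\mathbb F_2$ and $V_{i+1}=V_i^{\kappa_i}$. A level-$i$ circuit has cells in $V_i$.

Since $2^{r_i}>n_i^5$, a greedy choice gives a binary $\kappa_i\times r_i$ matrix $G$ such that any six rows of $\binom GI$ are independent. Divide a block of $n_i$ cells into $\kappa_i$ data cells $a'$, then $r_i$ key cells $a''$, and one spare cell. Its *decoded value* is $D(a)=a'+Ga''\in V_{i+1}$.

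For any set $U$ of at most six positions, $D$ has a binary right inverse $E_U$ whose rows in $U$ and whose spare row vanish. Indeed, take $E_Uz=(z+GLz,Lz,0)$ and solve for the matrix $L$ using independence of the rows.

A *refresh round* does the following for each key cell. It overwrites the spare by a coin. It moves the spare through the block by swaps, adding it to that key cell and to the data cells selected by the corresponding column of $G$. It then returns the spare. A round can add any vector $(Gb,b)$ to $(a',a'')$ and never changes the decoded value. End each round by overwriting the spare once more.

**The stages.** The simulation $\mathrm{Sim}_i$ replaces each cell of a level-$(i+1)$ circuit by a block. It replaces each step by three phases:

1. An idle phase, whose length is fixed in Appendix B.2.
2. The gate, applied position by position. For a pair, first interleave the two blocks by swaps, and separate them afterwards. Pad all gates to equal length.
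3. Four refresh rounds on each block.

Let $\mathsf D_i$ be a level-$i$ circuit without coins that replaces $a'$ by $a'+Ga''$ within each block. Pad it to at least $2n_i$ steps. Stage $i$ is $\mathrm{Sim}_0\cdots\mathrm{Sim}_{i-1}(\mathsf D_i)$.

Put $\mathsf C_I=\mathsf D_I$, and let $\mathsf C_i$ be $\mathrm{Sim}_i(\mathsf C_{i+1})$ followed by $\mathsf D_i$. Then $\mathsf C_0$ is the circuit in the lemma. Write $y_i=\lfloor x/\ell_i\rfloor$.

**Part (a).** The decoded values of a run of $\mathrm{Sim}_i(\mathsf C_{i+1})$ form a run of $\mathsf C_{i+1}$. Since $y_i$ is a data cell, the output of $\mathsf C_i$ at $y_i$ is a component of the output of $\mathsf C_{i+1}$ at $y_{i+1}$. The circuit $\mathsf C_I$ has no coins, so (a) follows by induction.

**Bad gates.** The *region* of a gate of $\mathsf C_{i+1}$ consists of its simulation and the four preceding refresh rounds on its blocks, if present. Call the gate bad if its region contains at least four bad gates of $\mathsf C_i$.

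For a constant $c\ge1$, the number $N_i=2^{c(i+1)}$ bounds the size of a region. It also bounds the number of gates in one block during a refresh round and $\mathsf D_i$.

Each gate lies in at most two regions. So $m$ bad gates at level $i+1$ have at least $2m$ distinct witnesses at level $i$, which can be chosen in at most $N_i^{4m}$ ways. Thus the bad gates of $\mathsf C_i$ are $\epsilon_i$-sparse, where $\epsilon_{i+1}=N_i^4\epsilon_i^2$. Taking $\epsilon_0=0.01\cdot2^{-8c}$ gives
$$\epsilon_i\le0.01\cdot2^{-4c(i+2)},\qquad\sum_iN_i\epsilon_i\le0.01 .$$
With probability at least $0.99$, for every $i$, the block containing $y_i$ therefore has no bad gate during $\mathsf D_i$ or the refresh round just before it. Assume this event.

**Lifting a run.** Suppose a run of $\mathsf C_{i+1}$ vanishes on bad gates. Each output wire of a gate corresponds to four refresh rounds. Call the last of these that has no bad gate the *switch round*.

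If there is no such round, both adjacent gates are bad. In that case use the last round and assign zero throughout it.

For a gate $g$, we assign values between the switch rounds of its inputs and those of its outputs. If all wires of $g$ are zero, assign zero.

Otherwise $g$ is good, so its region has at most three bad gates. Track each item's position in its block through the routing swaps. The bad gates touch items from a set $U$ of at most six positions. Encode every wire value $z$ of $g$ by $E_Uz$, and set the refresh coins to zero. For a coin gate, choose its coins to produce this encoding. The other gates commute with $E_U$. We obtain a valid partial run that vanishes on all bad gates.

The encodings on the two sides of a switch round have the same decoded value. Its coins can therefore convert one into the other. Choose them to be zero when the wire is zero. This lifts the whole run.

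**Part (b).** Put $z_0=1$. Let $z_{i+1}\in V_{i+1}$ have component $z_i$ at position $y_i\bmod n_i$ and zeros elsewhere. Start with the run of $\mathsf D_I$ whose input and output are $z_I$ at $y_I$ and zero elsewhere.

Given a run of $\mathsf C_{i+1}$ ending with $z_{i+1}$ at $y_{i+1}$, lift it. Use the last refresh round, which has no bad gate, to switch that block to $(z_{i+1},0,0)$. Then $\mathsf D_i$ ends with $z_i$ at $y_i$ and meets no bad gate.

At level $0$ we obtain the required run. During $\mathsf D_i$ it is confined to one block, and lifting preserves this support. $\square$

### B.2 Proof of Lemma 2

Let $\Gamma$ be the finite set of labels specifying a cell's gate and its side in that gate. Put $Q_i=\mathbb Z_{n_i}\times\{0,1\}^3\times\Gamma$. Its components are an address, a storage bit, a scratch bit, a token bit and a label register.

Say that a circuit is *driven over $Q_i$* if each step has a radius-one rule $g$ that updates a row over $Q_i$, and a map $h$ that gives each cell's label from its state. Both maps may depend on the step. The circuit $\mathsf D_i$ is driven over $Q_i$, because its labels depend only on the step and the address $x\bmod n_i$. Let its rules blank all other components.

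Suppose a circuit is driven over $Q_{i+1}$. Encode each control state in binary in the storage bits of a block with addresses $0,\dots,n_i-1$. This is possible because $|Q_{i+1}|\le2^{n_i}$.

In the idle phase, treat each triple $q=(q_1,q_2,q_3)\in Q_{i+1}^3$ in turn. Launch a token from every address $0$. It moves right through three blocks and is deleted at the first storage bit that disagrees with $q$. A surviving token returns. On the way back it writes $g(q)$ into the scratch bits of the middle block and $h(q_2)$ into that block's label registers.

Tokens move in lockstep and never collide. Every block is written exactly once, and the phase takes $O(n_i^4)$ steps. In the remaining phases, a cell's label depends only on the step, its address and its register. The last step moves scratch to storage and blanks the work components. So the simulation is driven over $Q_i$.

By induction, every stage is driven over $Q_0$. Let $c^{(i)}$ be the iterated encoding of the row with addresses $x\bmod n_i$ and everything else blank. Stage $i$ takes $c^{(i+1)}$ to $c^{(i)}$.

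Any $2\ell_i$ consecutive symbols contain a whole level-$i$ cell. Decoding its addresses from level $0$ up to level $i$ gives the offset modulo $\ell_{i+1}$. $\square$

### B.3 Proof of Lemma 3

**Modules.** Let $n=2^s-1$. Take sites with histories $U_0,\dots,U_n$, listed from right to left. For $1\le i\le n$ use rule 90,
$$U_i(k+1)=U_{i-1}(k)+U_{i+1}(k),\qquad U_{n+1}=0 .$$
We use its standard polynomial description (see Martin et al., 1984). Let $z$ advance time by one step. Put $F_0=0$, $F_1=1$ and $F_{j+1}=zF_j+F_{j-1}$, so that $U_i=F_{n+1-i}U_n$. Over $\mathbb F_2$, the identities $F_{2j}=zF_j^2$ and $F_{2j-1}=F_j^2+F_{j-1}^2$ give
$$F_{2^s}=z^{2^s-1},\qquad F_{2^s-1}=\sum_{j=1}^sz^{2^s-2^j}.$$
Hence $U_n$ is $U_0$ delayed by $n$ steps, and $U_1(k)=\sum_{j=1}^sU_0(k+1-2^j)$.

Give $U_0$ an arbitrary rule $f$. We obtain a device, called a *module of order $s$*, whose input $x$ and output $y$ satisfy
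$$y_t=f(x_t,y_{t-1},\Sigma_t),\qquad\Sigma_t=\sum_{j=1}^sy_{t-2^j}.$$
Each of its sites is a function of the last $2^s$ outputs. We use the following modules.

| Module | Order | Output $y_t$ |
|---|---|---|
| $\mathsf F$ | 1 | $x_t+y_{t-1}(1+\Sigma_t)$ |
| $\mathsf U$ | 1 | $x_t(1+\Sigma_t)$ |
| $\mathsf X_s$ | $s=2,4$ | $x_t+y_{t-1}\Sigma_t$ |
| $\mathsf K_s$ | $s=4,6$ | $x_t(1+y_{t-1}\Sigma_t)$ |
| $\mathsf P$ | 6 | $x_t\big(1+(1+y_{t-1})\Sigma_t\big)$ |

**The tape.** Our streams consist of words of length at most four, separated by zeros. At rest, word $b$ is $1$ or $11$ and stores the bit $d_b=0$ or $1$, respectively.

A frame has $K$ words, where $K$ is a large multiple of three. The distance from the start of word $b-1$ to the start of word $b$ is called *link $b$*. It equals $16+\gamma_b$ if $K\mid b$ (a short link) and $64+\gamma_b$ otherwise (a long link), where $\gamma_b\in\{1,2\}$. In the encoding, $\gamma_b=1$ exactly on short links. The short links identify the frames.

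Measure positions from the start of word $b$. Let $y'$ be the preceding output word, measured from its own start. At positions $0\le o\le4$, for $s=2,4,6$,
$$\Sigma_o=y_{o-2}+y_{o-4}+y'_{o+\gamma_b}\,\mathbf 1\{\text{link $b$ is active}\}.\tag{5}$$
No link is active at order 2, short links are active at order 4, and all links are active at order 6. All other lags fall on zeros. Every module outputs $0$ when $x_t=y_{t-1}=0$, so no new words appear.

**Tape operations.** Substitution in the table and in (5) gives the following operations, for arbitrary $\gamma_b\in\{1,2\}$.

1. The module $\mathsf F$ acts by $1\leftrightarrow11$ and $1111\to101\to111\to1011\to1111$. In particular, it complements the tape.
2. The module $\mathsf X_2$ fixes $1$ and sends $11$ to $1111$. The module $\mathsf U$ fixes $1$ and $11$, and sends $1111$ to $11$.
3. The module $\mathsf X_4$ acts like $\mathsf X_2$ after a long link. After a short link it outputs one of $1,11,1111$, with the symbol at position 1 equal to $d_b+d_{b-1}$. So $\mathsf X_4$ followed by $\mathsf U$ performs $d_b\leftarrow d_b+d_{b-1}$ for $K\mid b$.
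4. Applying $\mathsf X_2,\mathsf F,\mathsf F,\mathsf F$ represents $0$ by $11$ and $1$ by $1011$. Then $\mathsf K_s$ fixes $1011$. It changes $11$ to $1$ exactly when the link is active and the preceding word is $1011$. Finishing with $\mathsf F,\mathsf U$ performs $d_b\leftarrow d_b\vee d_{b-1}$ simultaneously on all active links.
5. Multiplying $\Sigma_t$ by a coin $\omega$ in $\mathsf K_4$ gives $d_b\leftarrow d_b\vee(d_{b-1}\wedge\omega)$ for $K\mid b$.

Call the positions divisible by $K$ the *head*. There, operations 3 and 4 flip or set $d_b$ when $d_{b-1}=1$. Conjugating by $\mathsf F$ handles $d_{b-1}=0$. So the head can perform any update $d_b\leftarrow g(d_{b-1},d_b)$.

Composing the global OR with its conjugate, in the two possible orders, gives
$$d_b\leftarrow d_{b-1}\vee(d_b\wedge d_{b-2})\qquad\text{and}\qquad d_b\leftarrow d_{b-1}\wedge(d_b\vee d_{b-2}).$$
The first shifts any tape without the pattern $101$. The second shifts any tape without $010$.

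**Arbitrary layers.** Store each logical bit as a triple of equal tape bits, and fill unused triples with zeros. Consider an update $z\leftarrow z\vee h(z')$, where $z'$ is the preceding triple and $h$ is any Boolean function.

Shift the first bit of the triple to the head and update it. The tape now has no $101$, so we can shift the second bit to the head and copy the first into it. The tape then has no $010$, so we can treat the third bit in the same way. Updates $z\leftarrow z\wedge h(z')$ are symmetric. Operation 5 likewise puts a coin into a zero triple that follows a triple of ones.

A logical bit can therefore be copied or moved into a free triple on its right. Moving all other bits right moves it left, up to a common drift. So bits can be repositioned in order, duplicated, negated, erased and combined by AND with a neighbour. These operations build XOR, and three XORs exchange two neighbours (McColl, 1981).

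For large $K$ they perform any given layer, simultaneously in all frames. There are finitely many layers over our alphabet. Extra shifts make their drifts equal to a common number $\lambda\ge3$ of frames. Extra copying sites make their lengths equal. This proves (a) and (b).

**The delay.** On a tape at rest, $\mathsf P$ changes word $b$ only if $\gamma_b=1$ and $d_{b-1}=1$. It then deletes the first symbol. If $d_b=1$, the result is the word $1$, delayed by one step. Thus $\gamma_b$ increases by one and $\gamma_{b+1}$ decreases by one.

Perform rounds $r=0,\dots,K-1$, reading word numbers modulo $K$. Before round $r$, each frame has exactly one link with $\gamma=1$. It is link $r$ if $\sigma=1$, and link $0$ if $\sigma=0$.

In round $r$, place a copy of $\sigma$ in the triple ending at word $r$. Keep all other stored bits out of the next triple and away from word $-1$. Apply $\mathsf P$.

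If $\sigma=0$, nothing changes. If $\sigma=1$, word $r$ is delayed and the special link becomes $r+1$. The tape then reads $110\,000$ at that place. It can still be shifted, so the head can repair the triple by copying.

After $K$ rounds, every word has been delayed by $\sigma$ and the original links are restored. Now perform the given layer. Enlarging $H$ and $\lambda$ if necessary proves (c).

**Locality.** It remains to show that each module forgets an arbitrary past once its input has the intended form.

For $\mathsf F$, $\mathsf X_2$ and $\mathsf X_4$, a run of output ones on zero input stops by the time its length is $2^s$. For $\mathsf X_s$ this uses that $s$ is even. The output then stays zero. A long link contains more than $2\cdot16+1$ zeros, so it clears the memory. It also clears the memory of $\mathsf U$.

For $\mathsf K_s$ and $\mathsf P$, we always have $y_t\le x_t$, so (5) holds after 64 steps. From then on, $\mathsf K_s$ can change only position 1 of a word. That change depends on the preceding word only through positions 2 and 3. Similarly, $\mathsf P$ can change only position 0, depending only on position 1 of the preceding word. Neither module propagates an earlier error.

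On correct inputs, each output word depends on boundedly many input words and coins. A device has boundedly many modules, so (d) follows. $\square$
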